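# Low Rank on Two Scales: Identifiability of the Link Function in Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many matrix factorization models assume that the matrix of expected values has low rank after a link function is applied to its entries. The link specifies how the factors combine, for example additively or multiplicatively, but it has been unclear when the data determine it. Here we characterize the matrices that have low rank under two different links. For an analytic kernel with finite rank under some link, we show that the continuous transformations giving finite rank are exactly the polynomials in one primitive link, unless the kernel is a sum of row and column effects on some scale. For finite matrices, we show that low rank under two links that are not polynomially related forces a partition into elementary blocks. The number of blocks does not depend on the size of the matrix, and the conclusion is stable under perturbation. For Poisson NMF with the shifted-log link, this describes every way in which the shift can fail to be identifiable, up to the number of factors. Away from these exceptions, maximum likelihood recovers the shift, even from sparse counts.

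## 1 Introduction

A generalized bilinear model (Choulakian, 1996) describes an $n\times p$ data matrix with mean $\Lambda=(\lambda_{ij})$ by

$$g(\Lambda)=LF^\top, \tag{1}$$

where $L$ and $F$ have $K$ columns and the link $g$ acts entrywise. With the identity link, as in standard non-negative matrix factorization (NMF; Lee and Seung, 1999), the effects of the factors add. With the log link (Townes et al., 2019) they multiply. Weine et al. (2026) connected these regimes through log1p NMF, a Poisson model with $L,F\ge 0$ and link

$$g_c(\lambda)=\log(1+\lambda/c)\quad(0<c<\infty),\qquad g_\infty(\lambda)=\lambda .$$

(We omit a scaling constant that does not affect the model.) They showed that the choice of $c$ can substantially change the scientific interpretation of a fit.

It therefore matters whether the link is a property of the data or only a choice made by the analyst. Weine et al. found two reasons for doubt. They constructed a rate matrix that follows their model for every $c$, and in simulations the likelihood often favored a value of $c$ other than the true one. They left identifiability open. The underlying question concerns every model of the form (1): *which matrices have low rank under two different links?*

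We answer this question in three steps. First, we classify all transformations that give an analytic kernel finite rank (Theorem 1). Second, we prove a structure theorem for arbitrary finite matrices, with no assumption of smoothness or genericity on the factors and with constants independent of $n$ and $p$ (Theorem 2). Third, we apply these results to log1p NMF. We describe the ambiguous rate matrices (Theorem 3), and show that away from them $c$ can be identified from a small submatrix and estimated by maximum likelihood (Theorems 4 and 5).

Most previous work on entrywise transformations concerns either all matrices of a given rank or generic ones. Atzmon and Pinkus (2003) determined the functions that send every matrix of rank $K$ to a matrix of bounded rank; for $K\ge2$ these are polynomials (see also Guillot et al., 2017). Madden and Thrampoulidis (2023) showed that a non-polynomial analytic function of a generic low-rank matrix has full rank. These results do not describe the exceptional matrices, which matter for NMF because its factors are often far from generic. The closest results on a single kernel are the theorem of Levi-Civita (1913), which treats functions of $x+y$, and a recent rigidity theorem of Park (2026), which treats irrational powers of a holomorphic kernel of finite rank. We know of no earlier classification for general links, and no earlier structure theorem of this kind for finite matrices.

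## 2 Low rank under two links

Throughout, "analytic" means real analytic, and a *link* is an analytic function with positive derivative on an open interval. A kernel has *finite rank* if it is a finite sum $\sum_k a_k(x)b_k(y)$. An *exponential polynomial* is a real-valued function that is a complex linear combination of terms $t^je^{\alpha t}$, with $j\ge0$ an integer and $\alpha\in\mathbb C$. Its *order* is the dimension of the span of its translates. We use the normalized norm $\|M\|^2=(np)^{-1}\sum_{ij}m_{ij}^2$.

### 2.1 The primitive link of a kernel

There are two simple ways to obtain one finite-rank kernel from another. A polynomial in a finite-rank kernel has finite rank, and so does an exponential polynomial in $u(x)+v(y)$. Our first result says that these account for everything.

**Theorem 1.** *Let $\lambda(x,y)$ be analytic on a product $U\times V$ of open intervals, with $\lambda_x$ and $\lambda_y$ nowhere zero, and let $I$ be its range. Suppose that $g(\lambda)$ has finite rank for some link $g$ on $I$. Let $\mathcal S$ be the set of all continuous $h:I\to\mathbb R$ for which $h(\lambda)$ has finite rank.*

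*(a) If $g_0(\lambda)=u(x)+v(y)$ for some link $g_0$, then $\mathcal S=\{P\circ g_0: P\text{ an exponential polynomial}\}$.*

*(b) Otherwise, there is a link $g_0$ such that $\mathcal S=\{P\circ g_0: P\text{ a polynomial}\}$.*

*In both cases $g_0$ is unique up to an affine map.*

*Proof.* See Appendix A.1.

We call $g_0$ the *primitive link*. Case (a) is essentially Levi-Civita's theorem, and the uniqueness of an additive scale is familiar from conjoint measurement (Luce and Tukey, 1964). The new content is case (b): a low-rank pattern with arbitrary interactions also determines its own scale. The condition on the derivatives holds near almost every point of any analytic kernel that depends on both variables.

The main idea is to study the ratio $\rho=\lambda_x/\lambda_y$, which is the same on every scale. Outside case (a), $\rho$ or $1/\rho$ vanishes along a divisor of an algebraic variety built from the factors. If two finite-rank scales were algebraically independent, a Wronskian of degree $O(m^3)$ would vanish along this divisor to order about $m^4/2$, which is impossible. This counting argument is modeled on the algebraicity criteria for foliations of Bost (2001) and Bogomolov and McQuillan (2016). The use of $\rho$ to detect additive structure is classical; compare Elekes and Rónyai (2000).

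### 2.2 Finite matrices

Let $g$ and $h$ be links on an interval $I$. A pair $(P,Q)$ of non-constant exponential polynomials is a *parametrization* of $(g,h)$ if $Q=h\circ g^{-1}\circ P$ on some open interval. The links are *polynomially related* if they have a parametrization by polynomials. The square root and the identity are an example. For that pair no structure can be expected, since the entrywise square of every low-rank matrix has low rank.

An *$N$-partition* of a matrix divides its rows into at most $N$ classes and its columns into at most $N$ classes. A row class and a column class determine a *block*. A block is *one-way* if its entries depend only on the row, or only on the column.

**Theorem 2.** *Let $g$ and $h$ be links on $I$ that are not polynomially related, let $I_0\subset I$ be a compact interval, and let $K\ge1$. There are constants $N,C,\kappa>0$ such that the following holds for all $n$, $p$ and $\delta\ge0$.*

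*Suppose that $\Lambda\in I_0^{n\times p}$, and that $g(\Lambda)$ and $h(\Lambda)$ are each within distance $\delta$ of a matrix of rank at most $K$. Then there is a matrix $\Lambda'\in I^{n\times p}$ with $\|\Lambda-\Lambda'\|\le C\delta^\kappa$, and an $N$-partition of $\Lambda'$ in which every block is one-way or satisfies*

$$g(\lambda'_{ij})=P(u_i+v_j),\qquad h(\lambda'_{ij})=Q(u_i+v_j). \tag{2}$$

*Here $(P,Q)$ is a parametrization with orders at most $K$, and $P,Q,u,v$ may depend on the block. Conversely, for every such $\Lambda'$, both $g(\Lambda')$ and $h(\Lambda')$ have rank at most $KN^2$.*

*Proof.* See Appendix A.3.

Taking $\delta=0$ gives an exact description. For $\delta>0$ it is essential that $N$ does not depend on $\delta$, because any bounded low-rank matrix can be approximated by using more and more blocks. Similarly, analytic kernels are approximately low rank on every scale if the rank may grow as $\delta\to0$ (Udell and Townsend, 2019).

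Many pairs of links have no parametrization at all, so that every block is one-way. For the identity and the logit, a parametrization would satisfy $P(1+e^Q)=e^Q$ on $\mathbb C$. The entire function $P$ would then omit $0$ and $1$, contradicting Picard's theorem. Thus a matrix of probabilities bounded away from $0$ and $1$ can follow both a linear and a logistic factor model only if it consists of boundedly many one-way blocks.

## 3 Identifiability of the shift in log1p NMF

### 3.1 The ambiguous rate matrices

For the shifted-log family, the number of blocks depends on the rank alone.

**Theorem 3.** *For every $K$ there is an $N(K)$ with the following property. Let $\Lambda$ be a non-negative matrix of any size, let $0<c<c'\le\infty$, and suppose that $g_c(\Lambda)$ and $g_{c'}(\Lambda)$ have rank at most $K$. Then $\Lambda$ has an $N(K)$-partition such that:*

*(a) if $c'<\infty$, every block is one-way;*

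*(b) if $c'=\infty$, every block has the form $g_c(\lambda_{ij})=u_i+v_j$.*

*Conversely, a non-negative matrix with an $N$-partition as in (a) follows the log1p NMF model with $N^2$ factors for every shift. One with an $N$-partition as in (b) follows the model with $2N^2$ factors for both of the shifts $c$ and $\infty$.*

*Proof.* See Appendix A.4.

The example of Weine et al. (2026, Section 5.1.1) has four groups of identical rows, so it consists of four one-way blocks. Theorem 3 shows that such blocks are the only source of ambiguity between finite shifts. In particular, a matrix that has low rank for two finite shifts has low rank under every transformation. Between a finite shift and the additive model there is exactly one further source, namely blocks on which $c+\lambda_{ij}$ has rank one.

The number of classes must be allowed to grow exponentially: $N(K)\ge2^K$. To see this, let the rows of $L$ run through $\{0,1\}^K$, let the rows of $F$ be the vectors $je_k$ with $1\le k\le K$ and $1\le j\le N(K)+1$, and put $\Lambda=LF^\top$. Then $g_c(\Lambda)$ has rank $K$ for every $c$. For each $k$, two columns $je_k$ and $j'e_k$ share a class. Rows that differ in coordinate $k$ therefore cannot share a class in a partition into one-way blocks.

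### 3.2 Random loadings and factors

Every block in Theorem 3 has the form

$$\lambda_{ij}=\alpha_i\beta_j-w \tag{3}$$

for a constant $w$. This gives a simple test. For a $3\times3$ matrix define

$$T=\det\big(\lambda_{ij}-\lambda_{i1}-\lambda_{1j}+\lambda_{11}\big)_{i,j\in\{2,3\}},$$

which vanishes under (3). Also let $\Delta_N(\Lambda)$ be the distance from $\Lambda$ to the set of real matrices that have an $N$-partition into blocks of the form (3).

**Theorem 4.** *Let $L$ and $F$ be independent non-negative matrices with $K$ columns, each with independent and identically distributed rows. Let $g_c(\Lambda)=LF^\top$, where $0<c\le\infty$. Suppose that $T\ne0$ almost surely for the matrix formed from three rows of $L$ and three rows of $F$.*

*(a) For each $c'\ne c$, almost surely every square submatrix of $g_{c'}(\Lambda)$ is non-singular.*

*(b) If $n,p\ge2K+2$, then almost surely $c$ is the only $c'\in(0,\infty]$ for which $g_{c'}(\Lambda)$ has rank at most $K$.*

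*(c) If the rows of $L$ and $F$ are bounded, then for each $N$ there is an $\eta>0$ such that $\Pr\{\Delta_N(\Lambda)\ge\eta\}\to1$ as $n,p\to\infty$.*

*Proof.* See Appendix A.5.

The hypothesis holds whenever $K\ge2$ and the rows have densities. Indeed, $T$ is analytic in the rows, and it is non-zero when both triples of rows equal $(0,e_1,e_2)$. In that case (a) is a generic-rank statement of the kind proved by Madden and Thrampoulidis (2023). Theorem 4 also covers arbitrary singular distributions, for which this one $3\times3$ condition controls minors of every size.

### 3.3 Estimating the shift by maximum likelihood

Fix $K$, an upper bound $\bar\lambda$ on the rates, and $c_{\min}>0$. Let $\mathcal M$ be the set of pairs $(c,\Lambda)$ such that $c\in[c_{\min},\infty]$, $0\le\lambda_{ij}\le\bar\lambda$, and $g_c(\Lambda)=LF^\top$ for some non-negative $L,F$ with $K$ columns. For some $(c,\Lambda)\in\mathcal M$ we observe independent counts

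$$y_{ij}\sim\mathrm{Poisson}(s\lambda_{ij}).$$

The known exposure $s\in(0,1]$ may tend to zero, which allows sparse data. Put

$$\varepsilon^2=\frac{(n+p)\log(np)}{snp}.$$

**Theorem 5.** *There are $N,C,\kappa>0$, depending only on $K,\bar\lambda,c_{\min}$ and $c$, such that for all $n,p\ge2$ the following holds with probability at least $1-e^{-(n+p)}$. Every $(\hat c,\hat\Lambda)\in\mathcal M$ whose likelihood is at least that of $(c,\Lambda)$ satisfies*

$$\Delta_N(\Lambda)^{1/\kappa}\,\big|1/\hat c-1/c\big|\le C\varepsilon\quad\text{if }c<\infty,$$

$$\min\{\Delta_N(\Lambda),\,1/\hat c\}\le C\varepsilon^\kappa\quad\text{if }c=\infty.$$

*Proof.* See Appendix A.6.

Under the conditions of Theorem 4(c), the maximum likelihood estimate of $1/c$ is therefore consistent whenever the expected count per row and per column grows faster than $\log(np)$. For finite $c$ its error is $O_P(\varepsilon)$. The factors themselves need not be identifiable, and $K$ need only be an upper bound on their number.

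## 4 Discussion

We have shown that, for low-rank models, the question of how factors combine has a well-defined answer outside an explicit class of exceptions. Unless two links are polynomially related, a matrix can have low rank under both only if it splits into boundedly many blocks, each described by row and column effects alone. Interaction within clusters is what identifies the link.

This suggests a way to read the additive simulation of Weine et al. (2026). There $K=5$ and each entry of $F$ is initially zero with probability $0.901$, so about $92\%$ of the features load on a single factor. On those columns $\lambda_{ij}=l_{ik}f_{jk}$ for some $k=k(j)$, and so $\Delta_K=0$ for that submatrix. Moreover,

$$g_c(\lambda_{ij})=\log l_{ik}+\log(f_{jk}/c)+O(c/\lambda_{ij}),$$

which is close to a matrix of rank at most $K+1$ for small $c$. Most of the simulated matrix thus lies in the exceptional class of Theorem 5. This observation does not by itself prove the preference for small $c$ that they report at rank $K$.

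Our results have some limitations. The constants in Theorems 2, 3 and 5 are not explicit, and we do not know whether $N(K)$ is only exponential in $K$. We do not claim that the rate in Theorem 5 is optimal. That theorem also requires a fit whose likelihood is at least that of the truth, which a local optimization method may fail to find. Explicit constants and confidence intervals for $c$ would both be useful next steps.

## Appendix A. Derivations and proofs

### A.1 Proof of Theorem 1

Put $A=g(\lambda)$ and $J=g(I)$. It suffices to determine the continuous functions $f$ on $J$ for which $f(A)$ has finite rank. Sums and products of finite-rank kernels have finite rank. Also, a kernel $B$ of rank $r$ can be written as

$$B(x,y)=\sum_{k=1}^r a_k(x)B(x_k,y), \tag{4}$$

where the $B(x_k,\cdot)$ are linearly independent and each $a_k$ is a linear combination of functions $B(\cdot,y)$.

**Lemma 6.** *If $f$ is continuous and $B=f(A)$ has finite rank, then $f$ is analytic. If $A=x+y$, then $f$ is an exponential polynomial.*

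*Proof.* Let $\psi$ be smooth with compact support in $V$. The substitution $t=A(x,y)$ gives

$$\int B(x,y)\psi(y)\,dy=\int f(t)\,\psi(y(x,t))\,|y_t(x,t)|\,dt,$$

which is smooth in $x$. By linear independence, each $a_k$ in (4) is such an integral. Hence each $B(\cdot,y)$ is smooth, and since $A_x\neq0$, so is $f$.

Fix $y_0$. The $r+1$ functions $\partial_y^jB(\cdot,y_0)$, $0\le j\le r$, lie in the span of the $a_k$, so they are linearly dependent. In the variable $t=A(x,y_0)$, this dependence is a linear differential equation for $f$. Its coefficients are analytic, and its leading coefficient is a non-zero multiple of a power of $A_y$. Thus $f$ is analytic on $A(U,y_0)$, and these intervals cover $J$. If $A=x+y$, the equation has constant coefficients. ∎

**The algebraic setting.** Let $\mathbb F_1$ and $\mathbb F_2$ be the fields of quotients of complex-valued analytic functions on $U$ and on $V$. Put $R=\mathbb F_1\otimes_{\mathbb C}\mathbb F_2$. Multiplication embeds $R$ in the field of quotients of analytic functions on $U\times V$. The ring $R$ is closed under $\partial_x$ and $\partial_y$, and by (4) it contains every analytic kernel of finite rank. We use two standard facts.

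**(F1)** (Rosenlicht, 1961.) Let $X_1,X_2$ be irreducible complex varieties, and let $G$ be $\mathbb C^*$ or an abelian variety. Every morphism $X_1\times X_2\to G$ is the product, in $G$, of a morphism from $X_1$ and a morphism from $X_2$.

Any finite subset of $R$ lies in $\mathcal O_1\otimes\mathcal O_2$ for some finitely generated algebras $\mathcal O_i\subset\mathbb F_i$. After inverting one element of each, we may take the varieties $X_i=\operatorname{Spec}\mathcal O_i$ to be smooth.

**(F2)** Let $E\subset\mathbb F_2$ be a finitely generated field over $\mathbb C$, with $E\ne\mathbb C$. Let $Y$ be a normal projective variety with function field $E$, and fix an ample divisor on it. Extending scalars to $\mathbb F_1$ gives a normal projective variety $Y_1$, whose function field is the fraction field of $\mathbb F_1\otimes E$. Call a prime divisor of $Y_1$ *fixed* if it comes from $Y$, and *moving* otherwise.

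For an effective divisor $D$ on $Y$, let $\mathcal L(D)$ be the space of rational functions on $Y_1$ with poles bounded by $D$. Flat base change gives $\mathcal L(D)=\mathbb F_1\otimes H^0(Y,\mathcal O(D))$. Consequently:

- $\mathbb F_1\otimes E$ consists exactly of the rational functions with no moving poles.
- $\partial_x\mathcal L(D)\subset\mathcal L(D)$.

Finally, prime divisors have positive integer degree with respect to the ample divisor, and principal divisors have degree zero. So the zero divisor of a non-zero element of $\mathcal L(D)$ has degree at most $\deg D$.

**The additive case.** Let $\rho=A_x/A_y$, and suppose that $\rho$ and $1/\rho$ both lie in $R$. By (F1) with $G=\mathbb C^*$, $\rho$ is a function of $x$ times a function of $y$. Since $\rho$ is analytic and nowhere zero, $\rho=u'(x)/v'(y)$ for analytic $u,v$ with non-vanishing derivatives. In the coordinates $(u,v)$ we have $A_u=A_v$, so $A$ is a function of $u+v$ with non-vanishing derivative. After a change of sign if needed, $g_0(\lambda)=u+v$ for a link $g_0$.

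Conversely, any such representation gives $\rho=u'/v'$. This determines $(u',v')$ up to a common factor, and so determines $g_0$ up to an affine map. Lemma 6 in the coordinates $(u,v)$ now proves (a).

**The non-additive case.** In the remaining case we may exchange $x$ and $y$ and assume that

$$1/\rho\notin R. \tag{5}$$

Call a finitely generated field $E\subset\mathbb F_2$ *admissible* if it contains all the functions $A(x,\cdot)$ and $A_y(x,\cdot)$. Such fields exist by (4). For an admissible $E$, both $A_x$ and $A_y$ lie in $\mathbb F_1\otimes E$. By (5) and (F2), the function $\rho$ then vanishes along some moving prime divisor $\mathfrak p$ of $Y_1$.

**Lemma 7.** *Assume (5). If $f$ is continuous and $B=f(A)$ has finite rank, then $A$ and $B$ are algebraically dependent over $\mathbb C$.*

*Proof.* By Lemma 6, $f$ is analytic. Choose an admissible $E$ that contains every $B(x,\cdot)$, and choose $D$ with $A,B\in\mathcal L(D)$.

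Suppose that $A$ and $B$ are algebraically independent. For each $m$, the $m^2$ analytic functions $t^if(t)^j$ with $0\le i,j<m$ are then linearly independent, so their Wronskian $w(t)$ is not identically zero. Let $W_1$ and $W_2$ be the Wronskians of the kernels $A^iB^j$ with respect to $x$ and $y$. With $e=\binom{m^2}{2}$, the chain rule gives $W_1=A_x^e\,w(A)$ and $W_2=A_y^e\,w(A)$. Thus

$$A_y^eW_1=A_x^eW_2\ne0. \tag{6}$$

Each $A^iB^j$ lies in $\mathcal L(2mD)$, and so do all its $x$-derivatives. Hence $W_1\in\mathcal L(2m^3D)$.

We know that $W_2\in R$, and we claim that $W_2\in\mathbb F_1\otimes E$. Choose an $E$-linear projection $\sigma:\mathbb F_2\to E$. The map $1\otimes\sigma$ is linear over $\mathbb F_1\otimes E$ and fixes the left side of (6). Applying it to (6) gives $A_x^eW_2=A_x^e(1\otimes\sigma)W_2$, which proves the claim.

So $W_2$ has no pole along $\mathfrak p$, and $W_1=\rho^eW_2$ vanishes there to order at least $e$. By (F2),

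$$\binom{m^2}{2}\le2m^3\deg D,$$

which is false for large $m$. ∎

**Lemma 8.** *Under the same hypotheses, there are a link $g_1$ on $J$ and real polynomials $P,Q$ such that $Z=g_1(A)$ has finite rank, $A=P(Z)$ and $B=Q(Z)$.*

*Proof.* Let $\mathcal O$ be the integral closure of $\mathbb C[A,B]$ in its fraction field. By Lemma 7, $\Gamma=\operatorname{Spec}\mathcal O$ is a smooth affine curve. Choose smooth $X_1,X_2$ with $A,B\in\mathcal O_1\otimes\mathcal O_2$. This ring is integrally closed, so it contains $\mathcal O$. We obtain a dominant morphism $X_1\times X_2\to\Gamma$.

Suppose that $\Gamma$ is not the affine line. Then it has positive genus or at least two points at infinity. Hence it has a non-constant morphism to a group $G$ that is either $\mathbb C^*$ or the Jacobian of its completion. Some invariant $1$-form on $G$ pulls back to a non-zero form $q\,dA$ on $\Gamma$, where $q\in\mathbb C(A,B)$. By (F1), the pullback of this form to $X_1\times X_2$ is the sum of a form on $X_1$ and a form on $X_2$.

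Evaluating the generators of $\mathcal O_1$ and $\mathcal O_2$ maps subintervals of $U$ and $V$ analytically into $X_1$ and $X_2$. On the resulting subrectangle,

$$q\,dA=\alpha(x)\,dx+\beta(y)\,dy.$$

So $\rho=\alpha/\beta$ there. The identity $\rho(x,y)\rho(x_0,y_0)=\rho(x,y_0)\rho(x_0,y)$ then extends to $U\times V$, contradicting (5).

Therefore $\mathcal O=\mathbb C[Z]$ for some $Z$. Since $A$ and $B$ are real, $\mathcal O$ is closed under complex conjugation. Thus $\bar Z$ is also a generator, and so is an affine function of $Z$. Replacing $Z$ by a non-constant one of $\operatorname{Re}Z$ and $\operatorname{Im}Z$, we may assume that $Z$ is real. Then $A=P(Z)$ and $B=Q(Z)$ with $P,Q$ real.

As $Z\in\mathbb C(A,f(A))$, we have $Z=g_1(A)$ with $g_1$ meromorphic on $J$. The identity $P(g_1(t))=t$ shows that $g_1$ has no poles and no critical points. After a change of sign, $g_1$ is a link. Finally, $Z\in R$, so $Z$ has finite rank away from the poles of its coefficient functions. By continuity of minors, it has finite rank on $U\times V$. ∎

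**Lemma 9.** *Assume (5). There is a bound, depending only on $A$, on the degree of any polynomial $P$ such that $A=P(Z)$ for an analytic kernel $Z$ of finite rank.*

*Proof.* Fix an admissible $E$, the corresponding $Y$ and $\mathfrak p$, and a divisor $D$ with $A\in\mathcal L(D)$. Let $d=\deg P$, and expand $Z$ as in (4).

The functions $Z(x_k,\cdot)$ satisfy $P(Z(x_k,\cdot))\in E$, so they generate a finite extension $E'$ of $E$, of degree $\nu$ say. Since $Z_y=A_y/P'(Z)$, the field $E'$ also contains each $Z_y(x_k,\cdot)$. Thus $Z,Z_y\in\mathbb F_1\otimes E'$.

Let $\pi:Y'\to Y$ be the normalization of $Y$ in $E'$. Measure degrees on $Y'$ with the pullback of the ample divisor, so that $\pi^*$ multiplies degrees by $\nu$. The polar divisor $D'$ of $Z$ has only fixed components, and the polar divisor of $A=P(Z)$ is $dD'$. Hence $d\deg D'\le\nu\deg D$.

By (F2), $Z_x\in\mathcal L(D')$. Also $Z_x=\rho Z_y\ne0$. The components of $\pi^*\mathfrak p$ are moving, since a fixed component would map onto a fixed divisor. So $Z_y$ has no pole along them, and the zero divisor of $Z_x$ contains $\pi^*\mathfrak p$. This gives $\nu\le\deg D'$, and therefore $d\le\deg D$. ∎

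We can now prove (b). Consider all representations $A=P(Z)$ in which $P$ is a polynomial and $Z=g_0(\lambda)$ has finite rank for a link $g_0$. By Lemma 9 we can choose one with $\deg P$ maximal. The kernel $Z$ has the same ratio $\rho$ as $A$. For $h\in\mathcal S$, Lemma 8 applied to $Z$ and $h(\lambda)$ gives $Z=P_1(Z_1)$ and $h(\lambda)=Q_1(Z_1)$. By maximality $\deg P_1=1$, so $h$ is a polynomial in $g_0$.

Conversely, every polynomial in $g_0$ lies in $\mathcal S$. Two generators of the polynomial ring $\mathcal S$ differ by an affine map, which gives uniqueness. ∎

### A.2 From finite matrices to kernels

We use the o-minimal structures $\mathbb R_{\rm an}\subset\mathbb R_{\rm an,exp}$ (van den Dries and Miller, 1994, 1996). In the first, definable sets are given by first-order formulas involving polynomials and the restrictions of analytic functions to compact boxes. The second also allows the unrestricted exponential. We need two facts from these references.

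**(O1)** Each member of a definable family can be partitioned into a bounded number of cells, which again belong to a definable family. Each cell is an analytic submanifold that is analytically diffeomorphic to some $\mathbb R^d$. A definable subset of a cell with empty interior has smaller dimension.

**(O2)** In $\mathbb R_{\rm an}$, a definable function $\omega$ with $\omega(0+)=0$ satisfies $\omega(\eta)=O(\eta^\kappa)$ as $\eta\to0+$, for some $\kappa>0$. If $\phi,\psi$ are continuous and definable on a compact set and $\phi$ vanishes wherever $\psi$ does, then $|\phi|\le C|\psi|^\kappa$ for some $C,\kappa>0$ (the Łojasiewicz inequality).

Let $\Theta,X,Y$ be semialgebraic sets. Let $\Phi_\theta(x,y)$ be definable on $\Theta\times X\times Y$ and analytic on a neighborhood of that set. A *rectangle* is a triple $(\theta,X',Y')$ with $X'\subset X$, $Y'\subset Y$ and $\Phi_\theta=0$ on $X'\times Y'$. The next lemma is a chain condition of the kind studied by Pillay and Srour (1984), proved by a standard induction on dimension.

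**Lemma 10.** *There is an $m\ge2$ for which no $\theta$ and $(x_1,y_1),\dots,(x_m,y_m)$ satisfy*

$$\Phi_\theta(x_i,y_j)=0\ \text{ for all }j<i,\qquad\Phi_\theta(x_i,y_i)\ne0\ \text{ for all }i.$$

*Moreover, there is a definable family $\mathcal G$ of rectangles such that every rectangle is contained in a member of $\mathcal G$ with the same $\theta$.*

*Proof.* For $S\subset X$ put $S_i=\{x\in S:\Phi_\theta(x,y_j)=0\text{ for all }j\le i\}$. We claim that if $S$ ranges over a definable family, then the number of strict inclusions in $S_0\supset S_1\supset\cdots$ is bounded, uniformly in $\theta$ and the $y_j$.

We use induction on the largest dimension in the family, starting from empty sets. By (O1) it suffices to treat a family of cells and add the bounds. If the first strict inclusion occurs at step $i$, then $S_i$ is the zero set of the non-zero analytic function $\Phi_\theta(\cdot,y_i)$ on the connected manifold $S$. Such zero sets form a definable family of smaller dimension, so the induction hypothesis applies. Taking $S=X$ proves the first assertion.

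Given a rectangle $(\theta,X',Y')$, take $S=X$ and choose $y_1,y_2,\ldots\in Y'$ for as long as $S_i$ can be made strictly smaller. This stops at some $r<m$. Put $X^*=S_r$ and $Y^*=\{y\in Y:\Phi_\theta(\cdot,y)=0\text{ on }X^*\}$. Then $X'\subset X^*$ and $Y'\subset Y^*$, and both sets are definable uniformly in $(\theta,y_1,\dots,y_r)$. ∎

By polynomial interpolation in $\mathbb R^d$, any finite subset of a cell lies on an analytic curve from $\mathbb R$ into the cell. Applying (O1) to $\mathcal G$ gives the following consequence.

**Corollary 11.** *There is an $N$, depending only on $\Phi$, with the following property. If $\Phi_\theta(x_i,y_j)=0$ for all $i\le n$ and $j\le p$, then there is an $N$-partition such that the points of each block lie on analytic curves $x:\mathbb R\to X$ and $y:\mathbb R\to Y$ with $\Phi_\theta(x(t),y(t'))=0$ for all $t,t'$.*

We next show that approximate solutions are close to exact ones.

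**Lemma 12.** *Suppose that $\Theta,X,Y$ are compact boxes. There are $C,\kappa>0$ such that the following holds whenever $(np)^{-1}\sum_{ij}\Phi_\theta(x_i,y_j)^2\le\delta^2$. After discarding a fraction at most $C\delta^\kappa$ of the rows and of the columns, there are $\theta'\in\Theta$, $x_i'\in X$ and $y_j'\in Y$, within $C\delta^\kappa$ of $\theta$, $x_i$ and $y_j$, such that $\Phi_{\theta'}(x_i',y_j')=0$ for all remaining $i,j$.*

*Proof.* We may assume that $\delta$ is positive and small. Here $\Phi$ is definable in $\mathbb R_{\rm an}$. By Lemma 10 and the Łojasiewicz inequality on $\Theta\times(X\times Y)^m$,

$$\min_i|\Phi_\theta(\xi_i,\zeta_i)|\le C_1\max_{j<i}|\Phi_\theta(\xi_i,\zeta_j)|^{\kappa_1}. \tag{7}$$

Put $\eta=C_1\delta^{\kappa_1/2}$. Call $(i,j)$ *bad* if $|\Phi_\theta(x_i,y_j)|>\sqrt\delta$. There are at most $\delta np$ bad pairs. Discard the columns with more than $\sqrt\delta\,n$ bad pairs; there are at most $\sqrt\delta\,p$ of them.

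We now choose points $\zeta_1,\zeta_2,\dots$ among the remaining $y_j$. Having chosen $r\ge0$ of them, put

$$X_r=\{x\in X:|\Phi_\theta(x,\zeta_j)|\le\sqrt\delta\text{ for all }j\le r\}.$$

If some $\xi\in X_r$ and some remaining $y_j$ satisfy $|\Phi_\theta(\xi,y_j)|>\eta$, take them as $\xi_{r+1}$ and $\zeta_{r+1}$. By (7), the process stops with $r<m$. Discard the rows with $x_i\notin X_r$; there are at most $m\sqrt\delta\,n$ of them. All remaining columns lie in

$$Y_r=\{y\in Y:|\Phi_\theta(x,y)|\le\eta\text{ for all }x\in X_r\}.$$

Thus $(\theta,X_r,Y_r)$ belongs to a fixed definable family $\mathcal F$ of triples with non-empty compact sides.

Define the *gap* of a triple $(\theta,X',Y')\in\mathcal F$ as the infimum of the numbers $\epsilon$ for which some $(\theta',X^*,Y^*)\in\mathcal G$ has $|\theta-\theta'|\le\epsilon$, with $X'$ and $Y'$ contained in the $\epsilon$-neighborhoods of $X^*$ and $Y^*$. Truncate the gap at $1$. Let $\omega(\eta)$ be the supremum of the gaps of the triples on which $|\Phi|\le\eta$, or $0$ if there are none. This function is definable.

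Consider any sequence in $\mathcal F$ on which $\sup|\Phi|\to0$. A subsequence converges, with the sides converging in the Hausdorff metric. The limit is a rectangle, so it is contained in a member of $\mathcal G$. Hence $\omega(0+)=0$. By (O2), $\omega(\eta)=O(\eta^{\kappa_2})$ for some $\kappa_2>0$, and the lemma follows. ∎

**Proposition 13.** *Let $J,J'$ be compact intervals with $J$ in the interior of $J'$. Let $\Theta$ be a compact box, and let $f_\theta(t)$ be analytic near $\Theta\times J'$. For each $K\ge1$ there are $N,C,\kappa>0$ with the following property.*

*Suppose that $A\in J^{n\times p}$, and that $A$ and $f_\theta(A)$ are each within $\delta$ of a matrix of rank at most $K$. Then there are a matrix $A'$ with $\|A-A'\|\le C\delta^\kappa$ and an $N$-partition, each block of which has the form $(a(t_i,t'_j))$ for an analytic kernel $a:\mathbb R^2\to J'$. For each such kernel there is a $\theta'\in\Theta$ with $|\theta'-\theta|\le C\delta^\kappa$ such that $a$ and $f_{\theta'}(a)$ have rank at most $K$.*

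*Proof.* If $\delta$ is not small, take $A'$ constant and $C$ large. So assume that $\delta$ is small. Let $A_1$ and $A_2$ be the two low-rank approximations, and let $M$ bound the entries of $A$ and $f_\theta(A)$ uniformly.

*Bounded factors.* Call an entry of $A_1$ *large* if its absolute value exceeds $M+1$. At most $\delta^2np$ entries are large. Discard the columns with more than $\delta n$ large entries; there are at most $\delta p$ of them. From the remaining columns choose a basis of their span with maximal volume. By Cramer's rule, every remaining column is a combination of the basis with coefficients in $[-1,1]$. Discard the at most $K\delta n$ rows in which a basis column has a large entry. Do the same for $A_2$. On what remains,

$$(A_1)_{ij}=\langle a_i,b_j\rangle,\qquad(A_2)_{ij}=\langle\tilde a_i,\tilde b_j\rangle,$$

where $x_i=(a_i,\tilde a_i)$ and $y_j=(b_j,\tilde b_j)$ lie in a fixed cube in $\mathbb R^{2K}$.

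*Localization.* Choose $\eta>0$ so that the closed $2\eta$-neighborhood of $J$ lies in $J'$. Cover the cube by a fixed number of closed boxes, so small that $\langle a,b\rangle$ varies by at most $\eta$ on the product of any two. Assign each row and each column to a box that contains it. Discard the rows in any box with at most $\sqrt\delta\,n$ rows, and the columns in any box with at most $\sqrt\delta\,p$ columns.

On the submatrix given by a remaining pair of boxes $X,Y$, both approximations have mean squared error at most $\delta$. In particular, some entry of $A_1$ in this submatrix is within $\eta$ of $J$. So $\langle a,b\rangle\in J'$ throughout $X\times Y$, and

$$\Phi_\theta(x,y)=f_\theta(\langle a,b\rangle)-\langle\tilde a,\tilde b\rangle$$

is analytic near $\Theta\times X\times Y$. Its mean square on the submatrix is $O(\delta)$.

*The partition.* For each such pair of boxes, apply Lemma 12 and then Corollary 11, and set $A'_{ij}=\langle a_i',b_j'\rangle$. The curves in Corollary 11 supply the required kernels. Take the common refinement of these boundedly many partitions. Put all discarded rows in one further class, and likewise the columns, and fill them with a constant from $J$.

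The discarded entries form a fraction bounded by a constant times a positive power of $\delta$, and the entries of $A$ and $A'$ are bounded. On the other entries, $|A'_{ij}-(A_1)_{ij}|$ satisfies a bound of the same kind. This gives $\|A-A'\|\le C\delta^\kappa$. ∎

### A.3 Proof of Theorem 2

We first extend the conclusion of Theorem 1 across critical points.

**Lemma 14.** *Let $g,h$ be links on $I$ that are not polynomially related. Let $\lambda:\mathbb R^2\to I$ be analytic, and suppose that $g(\lambda)$ and $h(\lambda)$ have rank at most $K$. Then either $\lambda$ depends on only one variable, or*

$$g(\lambda)=P(u(x)+v(y)),\qquad h(\lambda)=Q(u(x)+v(y))$$

*on $\mathbb R^2$, for analytic $u,v$ and a parametrization $(P,Q)$ with orders at most $K$.*

*Proof.* If $\lambda$ depends on both variables, apply Theorem 1 on a rectangle $U\times V$ where $\lambda_x\lambda_y\ne0$. Case (b) would make $g$ and $h$ polynomially related. So case (a) gives the stated identities on $U\times V$. The orders of $P$ and $Q$ equal the ranks of the two kernels there. It remains to extend $u$ and $v$ analytically to $\mathbb R$, since the identities then extend as well. By symmetry we treat only $u$.

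The complex span of the translates of $P$ and $Q$ by elements of the interval $v(V)$ is translation invariant. So it contains $t^je^{\beta t}$ whenever $t^{j'}e^{\beta t}$ occurs in $P$ or $Q$ with $j'\ge j$. For these $(j,\beta)$, the function $u^je^{\beta u}$ is a linear combination of functions $g(\lambda(\cdot,y))$ and $h(\lambda(\cdot,y))$. It therefore extends to a complex-valued analytic function $w_{j,\beta}$ on $\mathbb R$.

Some exponent $\beta$ is non-zero, because $P$ and $Q$ are not both polynomials. So $u'=w_{0,\beta}'/(\beta w_{0,\beta})$ extends meromorphically to $\mathbb R$, with at most simple poles.

Suppose that $u'$ has a pole, with residue $r\in\mathbb R\setminus\{0\}$. For every exponent $\beta$, the number $\beta r$ is the order of vanishing of $w_{0,\beta}$ there, so it is a non-negative integer. No term with $j\ge1$ can occur: otherwise $u=w_{1,\beta}/w_{0,\beta}$ would be meromorphic, and $u'$ would have zero residues. Hence $P$ and $Q$ are polynomials in $e^{t/r}$. This makes $g$ and $h$ polynomially related, a contradiction. So $u'$ has no poles, and $u$ extends. ∎

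To prove Theorem 2, apply Proposition 13 with $\Theta$ a point, $A=g(\Lambda)$, $f=h\circ g^{-1}$, $J=g(I_0)$ and $J'\subset g(I)$. Put $\Lambda'=g^{-1}(A')$. The distance bound follows because $g^{-1}$ is Lipschitz on $J'$, and Lemma 14 describes the blocks. For the converse, each of the at most $N^2$ blocks has rank at most $K$ under either link. ∎

### A.4 Proof of Theorem 3

**Lemma 15.** *Let $0<c<c'\le\infty$, and let $\lambda:\mathbb R^2\to(-c,\infty)$ be analytic. Suppose that $g_c(\lambda)$ and $g_{c'}(\lambda)$ have finite rank. If $c'<\infty$, then $\lambda$ depends on only one variable. If $c'=\infty$, then $g_c(\lambda)=u(x)+v(y)$.*

*Proof.* If $c'<\infty$, a parametrization would satisfy $c(e^P-1)=c'(e^Q-1)$ on $\mathbb C$. This non-constant entire function would omit both $-c$ and $-c'$, contradicting Picard's theorem.

If $c'=\infty$, a parametrization satisfies $Q=c(e^P-1)$. Since $Q$ is of exponential type, so is $e^P$, and Hadamard's factorization theorem shows that $P$ is affine. In particular, $Q$ is not a polynomial.

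In both cases the links are not polynomially related, and Lemma 14 gives the result. ∎

For Theorem 3, write $g_c(\lambda_{ij})=\langle a_i,b_j\rangle$ and $g_{c'}(\lambda_{ij})=\langle\tilde a_i,\tilde b_j\rangle$. Take $X=Y=\mathbb R^{2K}$ and

$$\Phi(x,y)=g_c^{-1}(\langle a,b\rangle)-g_{c'}^{-1}(\langle\tilde a,\tilde b\rangle).$$

The parameter is $\theta=(c,c')$ in case (a) and $\theta=c$ in case (b). This function is analytic and definable in $\mathbb R_{\rm an,exp}$, so Corollary 11 gives a partition whose size depends only on $K$. Along each pair of curves, the kernel $g_c^{-1}(\langle a,b\rangle)$ satisfies the hypotheses of Lemma 15. This proves (a) and (b).

For the converse, a non-negative one-way block requires one non-negative factor under any $g_c$. In a block with $g_c(\lambda_{ij})=u_i+v_j\ge0$, we may arrange that $\min_iu_i=0$, so that $u,v\ge0$. Then $g_c(\lambda_{ij})$ and

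$$\lambda_{ij}=c(e^{u_i}-1)e^{v_j}+c(e^{v_j}-1)$$

each require at most two non-negative factors. Summing over the blocks completes the proof. ∎

### A.5 Proof of Theorem 4

*Proof of (a).* Suppose the claim fails. Let $m\ge1$ be minimal such that an $m\times m$ minor of $g_{c'}(\Lambda)$ vanishes with positive probability. Condition on the first $m-1$ rows of $L$ and of $F$. Their minor is almost surely non-zero.

By the Schur complement formula, for some value of the conditioning variables there is a kernel $S(l,f)$ of rank at most $m-1$ such that

$$g_{c'}\big(g_c^{-1}(\langle l,f\rangle)\big)=S(l,f)$$

with probability $q>0$ for a fresh pair of rows $(l,f)$. Draw $t$ fresh rows of each kind. By two applications of Jensen's inequality, the equality holds for all $t^2$ pairs with probability at least $q^{t^2}$.

On that event, the new $t\times t$ rate matrix has rank at most $K'=\max(K,m)$ under both links. Take $t>2N(K')$. By Theorem 3, some $3\times3$ submatrix lies in a single block and so has $T=0$. This has probability zero, a contradiction.

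*Proof of (b).* Let $d_1(c')$ and $d_2(c')$ be two minors of $g_{c'}(\Lambda)$ of order $K+1$, on disjoint rows and disjoint columns. They are independent analytic functions of $c'\in(0,\infty)$. By (a), almost surely $d_1$ is not identically zero, so it has countably many zeros. Conditionally on $d_1$, part (a) shows that $d_2$ is almost surely non-zero at each of those zeros other than $c$. The value $c'=\infty$ is covered directly by (a).

*Proof of (c).* Choose $\eta_0>0$ with $\Pr(|T|\le\eta_0)<N^{-4}/4$. Sample three row indices and three column indices uniformly with replacement. By the law of large numbers for $U$-statistics, with probability tending to one the matrix $\Lambda$ is such that the sampled submatrix has $|T|\le\eta_0$ with probability less than $N^{-4}/2$.

Fix such a $\Lambda$, and let $\Lambda'$ have an $N$-partition into blocks of the form (3). By convexity, the sampled indices lie in a single block with probability at least $N^{-4}$. So with probability at least $N^{-4}/2$ we have $|T|>\eta_0$ for $\Lambda$ and $T=0$ for $\Lambda'$. Since $T$ is continuous and the entries of $\Lambda$ are bounded, the two submatrices then differ in some entry by at least a constant $\eta_1>0$. Taking expectations gives $9\|\Lambda-\Lambda'\|^2\ge\eta_1^2N^{-4}/2$. ∎

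### A.6 Proof of Theorem 5

Put $\tau=1/c$, $\hat\tau=1/\hat c$ and $\Theta=[0,1/c_{\min}]$. We use the equivalent links

$$\gamma_\theta(\lambda)=\theta^{-1}\log(1+\theta\lambda),\qquad\gamma_0(\lambda)=\lambda,$$

which are jointly analytic where $1+\theta\lambda>0$. The constant $C$ may change from line to line.

*Estimating the rates.* We first show that $\|\hat\Lambda-\Lambda\|\le C\varepsilon$, by a standard bracketing argument (see Wong and Shen, 1995). Since $0\le\gamma_\theta(\lambda)\le\lambda$ for $\lambda\ge0$, we can rescale the factors of any model in $\mathcal M$ so that $0\le l_{ik}\le1$ and $0\le f_{jk}\le\bar\lambda$. On this box each rate is a Lipschitz function of $(\theta,L,F)$ in the maximum norm.

Rounding the parameters to a grid therefore gives a finite set $\mathcal N$ of non-negative matrices, with $\log|\mathcal N|\le C(n+p)\log(np)$, such that every candidate $\hat\Lambda$ has some $\Lambda^+\in\mathcal N$ with

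$$\hat\lambda_{ij}\le\lambda^+_{ij}\le\hat\lambda_{ij}+1/(np).$$

The log-likelihood $\ell(\Lambda)=\sum_{ij}(y_{ij}\log\lambda_{ij}-s\lambda_{ij})$ then satisfies $\ell(\Lambda^+)\ge\ell(\hat\Lambda)-1$. For each fixed $\Lambda^+$, Markov's inequality for the square root of the likelihood ratio gives

$$\Pr\{\ell(\Lambda^+)\ge\ell(\Lambda)-1\}\le\exp\Big\{\tfrac12-\tfrac s2\sum_{ij}\Big(\sqrt{\lambda^+_{ij}}-\sqrt{\lambda_{ij}}\Big)^2\Big\}.$$

Take a union bound over $\mathcal N$ and use the boundedness of the rates. With probability at least $1-e^{-(n+p)}$, every candidate with $\ell(\hat\Lambda)\ge\ell(\Lambda)$ satisfies $\|\hat\Lambda-\Lambda\|\le C\varepsilon$. We work on this event. It follows that $\gamma_{\hat\tau}(\Lambda)$ is within $C\varepsilon$ of the matrix $\gamma_{\hat\tau}(\hat\Lambda)$, which has rank at most $K$.

Let $A=\gamma_\tau(\Lambda)$, which also has rank at most $K$. Put $J=\gamma_\tau([0,\bar\lambda])$, and choose $J'$ slightly larger with $\gamma_\tau^{-1}(J')\subset(-c_{\min},\infty)$.

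*The case $c<\infty$.* We may assume that $\hat\tau\ne\tau$. The divided difference

$$f_\theta(t)=\frac{\gamma_\theta(\gamma_\tau^{-1}(t))-t}{\theta-\tau}$$

is analytic near $\Theta\times J'$. At $\theta=\tau$ it equals

$$f_\tau(t)=\frac{1-e^{-\tau t}}{\tau^2}-\frac t\tau.$$

The matrix $f_{\hat\tau}(A)$ is within $\delta=C\varepsilon/|\hat\tau-\tau|$ of a matrix of rank at most $2K$. Apply Proposition 13 with rank $2K$, and consider one of the resulting kernels $a$ and its parameter $\theta'$.

If $\theta'\ne\tau$, then $\gamma_\tau^{-1}(a)$ has finite rank under both $\gamma_\tau$ and $\gamma_{\theta'}$. By Lemma 15 it has the form (3).

If $\theta'=\tau$, then $a$ and $e^{-\tau a}$ have finite rank. Lemma 15, applied to the kernel $e^{-\tau a}-1$ with shifts $1$ and $\infty$, gives $a=u+v$. So $\gamma_\tau^{-1}(a)$ again has the form (3).

Since $\gamma_\tau^{-1}$ is Lipschitz on $J'$, we conclude that $\Delta_N(\Lambda)\le C\delta^\kappa$. Rearranging gives the first inequality of the theorem.

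*The case $c=\infty$.* Now $A=\Lambda$. Apply Proposition 13 with $f_\theta=\gamma_\theta$, $\theta=\hat\tau$ and $\delta=C\varepsilon$. If some block has $\theta'=0$, then $\hat\tau\le C\delta^\kappa$. Otherwise Lemma 15 shows that every block has the form (3), and so $\Delta_N(\Lambda)\le C\delta^\kappa$. This gives the second inequality. ∎
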